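# Lower Bounds and Finite Termination for Matching Pursuit with Redundant Blocks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Matching Pursuit converges exponentially on block-sparse signals in a block incoherent dictionary, and the known guarantees improve as atoms are added inside the blocks. This paper asks how much can really be gained in this way, for finite real dictionaries. Let β be the block redundancy and $q=\sqrt{1-\beta^2}$. Take any $m$ highly redundant blocks of fixed rank at least three, whose sizes are within a constant factor of the minimum for that redundancy and whose spectral coherence is below a small multiple of $q^2/m$. We prove that the worst-case asymptotic contraction per $m$ iterations is exactly of order $q$. The size restriction cannot be dropped: every finite dictionary in $\mathbb R^3$ is contained in a finite one on which Matching Pursuit terminates for every signal. In any dimension, the same holds for all but an arbitrarily small fraction of signals. In contrast, non-orthogonal blocks with spectral coherence below 1/2 always admit a signal on which the pursuit never terminates.**

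## I. Introduction

Matching Pursuit (MP) [1] approximates a signal by repeatedly subtracting its projection on the best correlated atom. In an incoherent dictionary it selects the atoms of a sparse signal and converges exponentially [2], [3]. Peotta and Vandergheynst [4] extended these results to incoherent unions of blocks, each of which may be arbitrarily redundant. Their Theorem 4 gives the energy decay $(1-\beta^2/m)^n$ for signals built from $m$ blocks of redundancy β, and they propose to speed up the pursuit by bringing β close to one. A related estimate holds when whole blocks are removed at each step [5].

These results leave open whether MP is much faster than guaranteed in a well designed dictionary. By the definition of β, some signal has a poor first iteration. Every later residual, however, is orthogonal to an atom, and might avoid the badly covered directions. This happens in Example 1 of [4]: with orthogonal planar blocks containing an even number of equally spaced lines, MP finishes in $2m$ steps. Lower bounds on best approximation do not help either, since finitely many atoms represent the signal exactly.

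The negative results we know of concern particular dictionaries. DeVore and Temlyakov [6] and Klusowski and Siegel [7] construct slowly converging pursuits in infinite dimension. Davis, Mallat and Avellaneda [8] establish chaotic behaviour for a special dictionary in dimension three. Borodin and Kopecká [9] give an example in which greedy projections alternate forever between two subspaces. We use this alternation mechanism, but must find it inside dictionaries that we do not choose.

Our main contribution is a lower bound for *every* highly redundant block of rank at least three that does not waste atoms. For $m$ weakly coupled blocks of this kind, some residual decays no faster than $(cq)^{n/m}$, and this is sharp up to the constant $c$. We then show that a larger number of atoms can remove the exponential tail altogether. Any finite block of rank three can be enlarged so that MP becomes a finite algorithm. This leads to a characterization: for ranks at most three and spectral coherence below 1/2, termination can be obtained by adding atoms to the blocks if and only if the blocks are orthogonal.

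Section II fixes the notation. Section III treats non-orthogonal blocks, and Section IV the rate of convergence. Section V constructs terminating dictionaries. We close with the cases that remain open.

## II. Blocks and Zigzags

A dictionary is a finite union of blocks $B_i$ of unit vectors in $\mathbb R^d$. We assume $B_i=-B_i$, which does not affect the algorithm. Let $V_i=\operatorname{span}(B_i)$, let $P_i$ be the orthogonal projection on $V_i$, and put $V_I=\sum_{i\in I}V_i$. Starting from $r_0=f$, MP chooses an atom $g_n$ maximizing $\langle r_n,g_n\rangle$ and sets
$$r_{n+1}=\Pi_{g_n}r_n,\qquad \Pi_g r=r-\langle r,g\rangle g .$$
Ties are broken arbitrarily. MP *terminates* if some $r_n$ is zero.

*Definition 1:* The *block coherence* $\mu_B$ is the largest inner product between atoms of different blocks. The *spectral coherence* is $\nu=\max_{i\ne j}\|P_iP_j\|$, with $\nu=0$ for a single block.

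The Grassmannian designs of [4] minimize ν. The recovery condition of [4], for two or more blocks, implies $\nu<1/2$. Indeed, it gives $2K\mu_B<1-\xi$, where $K$ is the largest rank and ξ is the disparity. By Geršgorin's theorem, a unit vector of $V_i$ has coefficients of $\ell_1$ norm at most $\sqrt{K/(1-\xi)}$ in the basis that defines ξ. Hence $\nu\le K\mu_B/(1-\xi)$.

*Definition 2:* The *redundancy* and the *mesh* of $B_i$ are
$$\beta_i=\min_{v\in V_i,\ \|v\|=1}\ \max_{g\in B_i}\langle v,g\rangle,\qquad q_i=\sqrt{1-\beta_i^2}.$$

A step in $B_i$ multiplies $\|P_ir\|$ by at most $q_i$. For fixed rank $K$, mesh $q$ requires on the order of $q^{1-K}$ atoms, and maximal separated sets attain this order.

*Definition 3:* Two atoms $g,h\in B$ with $\mu=\langle g,h\rangle\in(0,1)$ form a *zigzag of margin* $\kappa>0$ in $B$ if
$$\langle g-\mu h,\ g-g'\rangle\ge\kappa\|g-g'\|\quad\text{for all } g'\in B,\tag{1}$$
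and the same holds with $g$ and $h$ exchanged.

Since $\Pi_g(g-\mu h)=-\mu(h-\mu g)$, MP in $B$ started from $f=g-\mu h$ alternates between $\pm g$ and $\pm h$, and $\|r_n\|=\mu^n\|f\|$. To check (1) we use
$$\langle g-\mu h,\ g-g'\rangle=\tfrac12\|g-g'\|^2+\mu\langle h,g'-g\rangle.\tag{2}$$

## III. Exact Termination and Orthogonality

We first show that no finite amount of redundancy makes up for a lack of orthogonality.

*Theorem 1:* Suppose that $0<\nu<1/2$ and that each block has at most $L$ atoms. Then some combination $f\neq0$ of two atoms satisfies $\|r_n\|=\mu^n\|f\|$ for all $n$, where $\mu\ge\mu_B(1-2\nu^2)^{L^2}>0$.

*Proof of Theorem 1.* Let $B_1,B_2$ attain $\mu_B$. The inner products between their atoms take at most $L^2$ positive values. Descending through them from $\mu_B$, we reach a value $\mu=\langle g,h\rangle\ge\mu_B(1-2\nu^2)^{L^2}$, with $g\in B_1$ and $h\in B_2$, such that no value lies in $[(1-2\nu^2)\mu,\mu)$.

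The signal $f=g-\mu h$ has correlation $1-\mu^2$ with $g$. Suppose that another atom $g'\in B_1$ does at least as well. By (2),
$$\tfrac12\|g-g'\|^2\le\mu\langle h,g-g'\rangle\le\mu\nu\|g-g'\|.$$
Thus $\|g-g'\|\le2\mu\nu$ and $0<\langle h,g-g'\rangle\le2\mu\nu^2$. This puts $\langle g',h\rangle$ in the excluded interval.

Next, $\|P_2f\|=\|\Pi_hP_2g\|\le\nu$, and $\|P_if\|\le\nu(1+\mu)$ for $i\ne1,2$. Both bounds are smaller than $1-\mu^2$, because $\mu\le\nu<1/2$. So $g$ is the unique best atom for $f$. The argument is symmetric in $g$ and $h$, which therefore form a zigzag in the whole dictionary. □

## IV. Rate of Convergence

The factor $1-\beta^2/m$ in [4] needs a correction for non-orthogonal blocks. For two atoms with inner product $\mu>0$, one step on their difference leaves the fraction $(1+\mu)/2$ of the energy. We therefore compare with the following elementary bound, which carries out the multi-step idea sketched in [4, (24)–(28)].

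*Proposition 1:* Let $|I|=m$, let $q_i\le q$ for $i\in I$, and let $m\nu\le q\le1/4$. For every $f\in V_I$, MP selects only blocks in $I$, and
$$\|r_n\|\le\sqrt{2m}\,(3q)^{\lfloor n/m\rfloor}\|f\|.$$

*Proof of Proposition 1.* Write $r=\sum_{i\in I}a_i$ with $a_i\in V_i$, and put $U=\max_{i\in I}\|P_ir\|$. Then $\|a_i\|\le U/(1-m\nu)\le4U/3$. Atoms outside $I$ have correlation at most $U/3$, while some atom in $I$ has correlation at least $\sqrt{1-q^2}\,U$. Also $\|r\|^2=\sum\langle a_i,P_ir\rangle\le2mU^2$.

A step changes the projections on the other blocks by at most $\nu U$. Over $m$ steps, $U$ thus stays below $e^{1/4}$ times its initial value $U_0$. Among $m+1$ consecutive steps, some block $j$ is repeated. Just before the repetition,
$$\sqrt{1-q^2}\,U\le\|P_jr\|\le(q+m\nu)e^{1/4}U_0 .$$
Hence $U\le3qU_0$ after at most $m$ steps. We iterate, and use that $\|r_n\|$ is nonincreasing. □

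The next theorem shows that no economical choice of atoms improves the order of $q$. In the rest of this section, positive constants $c,C$ depend only on $K$.

*Theorem 2:* For every $K\ge3$ there is $c>0$ with the following property. Suppose that the $m$ blocks indexed by $I$ have rank $K$, mesh at most $q$, and at most $\Theta q^{1-K}$ atoms each, where
$$1\le\Theta\le c\,q^{-1/(12K^2)},\qquad m\nu\le c\,q^2\Theta^{-4}.\tag{3}$$
Then some nonzero $f\in V_I$ satisfies
$$\|r_n\|\ge\tfrac12\,(cq/\Theta)^{n/m}\|f\|\quad\text{for all } n .$$

No separation or symmetry of the atoms is assumed beyond $B_i=-B_i$. Condition (3) also allows overcomplete packings: tensoring a regular simplex of $J$ vectors with $\mathbb R^K$ gives $J$ subspaces in dimension $K(J-1)$ with $\nu=1/(J-1)$.

The proof needs two atoms that are almost orthogonal, but not exactly so, at a scale *smaller* than the mesh. The covering property does not provide them directly. We obtain them by Roth's method of nearly orthogonal strip functions [10], whose relation to incidence geometry is explained in [11].

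Let $S$ be the unit sphere of $\mathbb R^K$ with its uniform probability measure. Fix a nonzero Lipschitz function $\varphi\ge0$ supported in $[1,2]$. For small $s>0$ put
$$k(x,y)=Z^{-1}\varphi(\langle x,y\rangle/s),$$
where $Z\asymp s$ is chosen so that $\int k(x,y)\,dy=1$. This kernel is bounded by $C/s$ and has Lipschitz constant at most $C/s^2$.

*Lemma 1:* Let $K\ge3$ and $s\le\epsilon\le c$. Let $X,Y\subset S$ be Borel sets, and let $\pi:X\to S$ and $\pi':Y\to S$ be Borel maps that move points by at most ε. Then
$$\Big|\iint_{X\times Y}\big(k(\pi x,\pi'y)-k(x,y)\big)\,dx\,dy\Big|\le C(\epsilon/s)^2\epsilon^{1/(3K)} .$$

*Proof of Lemma 1.* Put $R(x,x')=\int k(x,y)k(x',y)\,dy\le C/s$ and $\tau=\sqrt{1-\langle x,x'\rangle^2}$. The projection $z$ of a uniform $y$ on $\operatorname{span}(x,x')$ has density proportional to $(1-\|z\|^2)^{(K-4)/2}$. The map $z\mapsto(\langle x,z\rangle,\langle x',z\rangle)$ has Jacobian τ, and $\|z\|\le4s/\tau$ on the support of the integrand. For $\tau\ge8s$ this gives
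$$R(x,x')=A\tau^{-1}\big(1+O(s/\tau)\big),\tag{4}$$
where $A\le C$ does not depend on $x,x'$.

Let $F(y)=\int_X(k(\pi x,y)-k(x,y))\,dx$. Then $\|F\|_2^2$ is the integral over $X\times X$ of
$$R(\pi x,\pi x')-R(\pi x,x')-R(x,\pi x')+R(x,x').$$
As τ is 1-Lipschitz in each variable, (4) bounds this expression by $C\epsilon/\tau^2$ when $\tau\ge10\epsilon$. Because $K\ge3$, the set $\{\tau\le u\}$ has measure at most $Cu^2$. Therefore $\|F\|_2^2\le C\epsilon\log(1/\epsilon)+C\epsilon^2/s$, and
$$\|F\|_2\le C(\epsilon/s)\epsilon^{1/3}.\tag{5}$$

Within distance ε of a point $y$, only those $x$ with $|\langle x,y\rangle|\le4\epsilon$ contribute to $F$. Hence $|F(y)-F(y')|\le C\epsilon s^{-2}\|y-y'\|$ when $\|y-y'\|\le\epsilon$. Take $\delta=\epsilon^{1+1/(3K)}$, and compare $F(\pi'y)$ with its average over a cap of radius δ:
$$|F(\pi'y)|\le C\epsilon\delta s^{-2}+C\delta^{1-K}\int_{\|z-y\|\le2\epsilon}|F(z)|\,dz .$$
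Integrating over $Y$ and using (5),
$$\int_Y|F(\pi'y)|\,dy\le C\epsilon\delta s^{-2}+C(\epsilon/\delta)^{K-1}\|F\|_2\le C(\epsilon/s)^2\epsilon^{1/(3K)} .$$
This bounds the cost of replacing $k(\pi x,\pi'y)$ by $k(x,\pi'y)$. The cost of then passing to $k(x,y)$ is bounded by (5), applied to $Y$ and $\pi'$. □

Atoms may come in tight clusters, whose members can disrupt a zigzag. The next lemma avoids this by choosing an extreme atom in each cluster.

*Lemma 2:* Let $B$ have rank $K\ge3$, mesh at most $q$, and at most $\Theta q^{1-K}$ atoms, with Θ as in (3). There are numbers $s\asymp q/\Theta$ and $\alpha\asymp\Theta^{-2}$, at most $1/20$ and depending only on $K,q,\Theta$, such that $B$ contains a zigzag with $\mu\in[s,2s]$ and margin $s\alpha$.

*Proof of Lemma 2.* The number of atoms within distance $3q$ of a uniform $x\in S$ has mean at most $C\Theta$. Choose an integer $N\asymp\Theta$ so that this number is at most $N$ on a set $G$ of measure at least $0.9$. Put
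$$t=q/N,\qquad s=t/20,\qquad \alpha=c_1N^{-2},$$
where $c_1$ is a small constant fixed below. Taking $c$ in (3) small enough ensures $6q\le\alpha$.

Join two atoms when their distance is less than $t$. For $x\in G$, let $\mathcal C(x)$ be the connected component of an atom nearest to $x$, with a fixed rule for ties. That atom is within $2q$ of $x$. A simple path of $N$ edges starting there would give $N+1$ atoms within $3q$ of $x$. So $\mathcal C(x)$ lies within $3q$ of $x$ and has at most $N$ atoms.

Call $y$ *generic for* $x$ if
$$|\langle g-g',y\rangle|\ge2\alpha\|g-g'\|\quad\text{for all } g,g'\in\mathcal C(x).$$
A unit vector $v$ parallel to $g-g'$ is orthogonal to $g+g'$, so $|\langle v,x\rangle|\le3q$. A point $y$ with density $k(x,\cdot)$ is within $Cs$ of a uniform unit vector of $x^\perp$. Since $\dim x^\perp\ge2$, the event $|\langle v,y\rangle|<2\alpha$ has probability at most $C\alpha$. For small $c_1$, a union bound shows that $y$ is generic with probability at least $0.9$.

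Let Ω be the set of pairs in $G\times G$ that are generic for each other. We have shown that $\iint_\Omega k\ge0.6$. Partition $S$ into at most $C\alpha^{1-K}$ Borel sets of diameter at most $\alpha/2$. Two of them, $W$ and $W'$, satisfy
$$\iint_{\Omega\cap(W\times W')}k\ge c_2N^{-4(K-1)}.\tag{6}$$

Let $X$ consist of those $x\in G\cap W$ for which $W'$ contains a generic point. Choose such a point $y_x$, depending only on $\mathcal C(x)$, and let $\pi x$ minimize $\langle\cdot,y_x\rangle$ on $\mathcal C(x)$. Define $Y\subset W'$ and $\pi'$ symmetrically. For every $y\in Y$ we have $\|\pi'y-y_x\|\le\alpha$, so
$$\langle g'-\pi x,\ \pi'y\rangle\ge\alpha\|g'-\pi x\|\quad\text{for all } g'\in\mathcal C(x).\tag{7}$$

The product $X\times Y$ contains the domain of integration in (6). With $\epsilon=3q$, the error in Lemma 1 is at most $CN^2q^{1/(3K)}$. By (3), this is smaller than the right side of (6). Hence $k(\pi x,\pi'y)>0$ for some $x\in X$ and $y\in Y$. The atoms $g=\pi x$ and $h=\pi'y$ then have $\mu\in[s,2s]$.

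For $g'\in\mathcal C(x)$, (2) and (7) give (1) with $\kappa=s\alpha$. Every other atom has $\|g-g'\|\ge t$, so (2) is at least $(t/2-2s)\|g-g'\|=8s\|g-g'\|$. The same argument applies with $g$ and $h$ exchanged. □

*Proof of Theorem 2.* Choose in each block $i\in I$ a zigzag $(g_i,h_i)$ from Lemma 2, with inner product $\mu_i$ and margin $\kappa=s\alpha$. By (3), we may assume $\gamma=m\nu\le s\kappa/32$. Take $f=\sum_i(g_i-\mu_ih_i)$. We claim that, after exchanging names within pairs when necessary, every residual has the form
$$r=\sum_{i\in I}a_i,\qquad a_i=\lambda_i(g_i-\theta_ih_i),\qquad|\theta_i-\mu_i|\le\kappa/4.\tag{8}$$
Here $s/2\le\theta_i\le0.12$, so $0.88|\lambda_i|\le\|a_i\|\le1.12|\lambda_i|$.

Assume (8), and put $\Lambda=\max|\lambda_i|$ and $e_i=P_ir-a_i$. Then $\|e_i\|\le2\gamma\Lambda$, and atoms outside $I$ have correlation at most $2\gamma\Lambda$. Some $\pm g_i$ has correlation at least $0.98\Lambda$. So the selected block $j$ belongs to $I$ and has $|\lambda_j|\ge\Lambda/2$. It follows that
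$$\|P_jr/\lambda_j-(g_j-\mu_jh_j)\|\le\kappa/4+4\gamma<\kappa .$$
By (1), the selected atom is $\pm g_j$. The step replaces $a_j$ by
$$-\lambda_j\theta_j(h_j-\mu_jg_j)-\langle e_j,g_j\rangle g_j=\lambda_j'(h_j-\theta_j'g_j),$$
where $\lambda_j'=-\lambda_j\theta_j$ and $|\theta_j'-\mu_j|\le8\gamma/s\le\kappa/4$. This proves the claim.

After $n$ steps, $\prod_i|\lambda_i|\ge(s/2)^n$. The arithmetic-geometric mean inequality gives $\sum_i\lambda_i^2\ge m(s/2)^{2n/m}$. Since $\|r\|^2$ lies between $(1-\gamma)\sum\|a_i\|^2$ and $(1+\gamma)\sum\|a_i\|^2$, we get $\|r_n\|\ge\frac12(s/2)^{n/m}\|f\|$. □

For the usual nets, Lemma 1 locates the rate within a factor of two.

*Corollary 1:* Fix $K\ge3$, and let the dictionary be a maximal symmetric $t$-separated subset of $S$. As $t\to0$,
$$\big(\tfrac12-o(1)\big)t\le\sup_f\limsup_n\|r_n\|^{1/n}\le t .$$

*Proof of Corollary 1.* By maximality, every point is within $t$ of an atom, which gives the upper bound. Fix $\eta\in(0,1)$, and choose φ supported in $[2-\eta,2]$. Apply Lemma 1 with $X=Y=S$, $s=t/4$, $\epsilon=t$, and nearest-atom maps. For small $t$ it yields two atoms with $(2-\eta)t/4\le\mu<t/2$. By (2) they form a zigzag. □

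## V. Terminating Dictionary Examples

In rank two, adding the perpendicular of each atom makes MP terminate in two steps. Theorem 2 rules out termination for economical, highly redundant blocks of higher rank. With more atoms, it becomes possible again in rank three.

*Theorem 3:* Every finite set of unit vectors in $\mathbb R^3$ is contained in a finite dictionary on which MP terminates in a bounded number of steps, for every signal and every way of breaking ties.

We place atoms near great circles and at their poles. Let $p$ be a unit vector, $H=p^\perp$, and $P_H$ the projection on $H$. Call a step *ε-vertical for* $p$ if its new residual $r'$ satisfies $\|P_Hr'\|\le\epsilon|\langle r',p\rangle|$. This includes $r'=0$.

The following lemma arranges that each step is vertical or preserves orthogonality to the atoms constructed earlier. Its small rings resemble the concentric shells used in Delaunay mesh generation [12].

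*Lemma 3:* Let $x\in H$ be a unit vector, let $G^0$ be a finite set of unit vectors not parallel to $p$, and let $\epsilon>0$. There is a finite symmetric set $G\ni x$ of unit vectors within ε of the unit circle of $H$, with $G\cap H$ ε-dense in that circle, and a partition $G=G^1\cup\dots\cup G^\ell$, with the following properties. Whenever $r\ne0$ and $h\in G^j$ maximizes $\langle r,\cdot\rangle$ on $G$:

1) If $r\in H$, then $h\in H$.

2) If $r\perp g$ with $g\in G^i$ and $0\le i<j$, then $h\perp g$ or the step is ε-vertical.

3) If $r\perp g$ with $g\in G^j$, then the step is ε-vertical.

*Proof of Lemma 3.* Let $\pm z_1,\dots,\pm z_{\ell-1}$ list $\pm x$ and the unit vectors of the lines $g^\perp\cap H$, $g\in G^0$. Reserve disjoint arcs of the circle around these points. For $j=1,\dots,\ell-1$ in turn, choose a small $\sigma_j>0$ and let $G^j$ consist of $\pm z_j$ and the ring atoms
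$$\pm(\cos\sigma_j\,z_j+\sin\sigma_j\,w).$$
Here $w$ ranges over the unit vectors orthogonal to $z_j$ that lie in $H$, or in a plane $g^\perp\ni z_j$ with $g\in G^0\cup\dots\cup G^{j-1}$. We require $\tan\sigma_j\le\epsilon$, and that the reserved arc has angular radius greater than $\sqrt{\sigma_j}$. One more smallness condition appears below.

Remove from the circle the open arcs of angular radius $\sigma_j$ around the points $\pm z_j$, and call the remainder Γ. Its endpoints are ring atoms. The last class $G^\ell$ is a finite symmetric subset of the interior of Γ, such that consecutive atoms on Γ are within angle $\eta\le\min\sigma_j$. We include in it every interior point of Γ that is orthogonal to an atom of $G$. This adds finitely many points, because taking the perpendicular within $H$ twice returns the original line.

*The classes $j<\ell$.* Let $\|r\|=1$, $z=z_j$ and $\sigma=\sigma_j$. Suppose first that $r$ lies in one of the planes through $z$ used to define the ring. If $r=\pm z$, then $h=r$. Otherwise $r=az+bw$, with $b>0$ and $w$ a ring direction. Replacing any other ring direction by $w$ strictly increases the correlation, so $h$ lies in that plane. This proves 1), and 2) when $g\perp z$.

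Now let $z^*$ be a unit vector of $H\cap z^\perp$. The points $\pm\cos\sqrt\sigma\,z\pm\sin\sqrt\sigma\,z^*$ are within σ of atoms, and $h$ is within σ of $\pm z$. The optimality of $h$ gives
$$|\langle r,z^*\rangle|\sin\sqrt\sigma\le2\sigma+1-\cos\sqrt\sigma .$$
Thus $|\langle r,z^*\rangle|\le3\sqrt\sigma$ and $\Pi_hr=\langle r,p\rangle p+O(\sqrt\sigma)$. If $r\perp g$, then $\langle r,z\rangle^2+\langle g,z\rangle^2\le1$, so
$$\langle r,p\rangle^2\ge\langle g,z\rangle^2-9\sigma .$$
For $g\in G^j$ we have $|\langle g,z\rangle|\ge\cos\sigma$. The earlier classes give finitely many nonzero values of $\langle g,z\rangle$, all fixed before σ. A small enough σ therefore makes the step vertical in all remaining cases.

*The class $j=\ell$.* Property 1) is immediate. We show that the step is vertical whenever $r\perp g$ with $g\in G^0\cup G$. Write $r=v+tp$ with $v\in H$, so that $\Pi_hr=\Pi_hv+tp$. We may assume $v\ne0$. The direction of $v$ lies between the two neighbours of $h$. It is therefore in Γ, and $\|\Pi_hv\|\le\eta\|v\|$. Let $z$ be a unit vector of $g^\perp\cap H$. From $r\perp g$,
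$$|t\langle g,p\rangle|=\|P_Hg\|\operatorname{dist}(v,\mathbb Rz).\tag{9}$$

If $z\notin\Gamma$, the right side is nonzero, so $g\notin H$. Then $g$ is one of finitely many vectors fixed before η. Hence (9) gives $|t|\ge c\|v\|$ with $c>0$ independent of η. A small η makes the step vertical.

If $z\in\Gamma$, then $g\notin G^0$, and $z$ is an atom by construction. The optimality of $h$ and (9) give
$$\|\Pi_hv\|\le\operatorname{dist}(v,\mathbb Rz)\le|t|\max_j\tan\sigma_j\le\epsilon|t|.\qquad\square$$

*Proof of Theorem 3.* Let the given vectors be $x_1,\dots,x_J$. Choose generic unit vectors $p_k\perp x_k$, so that no two are parallel or orthogonal. Then no pole $\pm p_k$ lies in any of the planes $H_l=p_l^\perp$. Fix $\epsilon_0$ so small that, after an $\epsilon_0$-vertical step for $p_k$, a nonzero residual correlates strictly better with one of $\pm p_k$ than with every other pole and every unit vector within $\epsilon_0$ of these planes.

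For $k=1,\dots,J$ in turn, obtain $G_k$ from Lemma 3 with $p=p_k$ and $x=x_k$. Take for $G^0$ all atoms of $G_1,\dots,G_{k-1}$, together with $p_1,\dots,p_{k-1}$. Choose $\epsilon\le\epsilon_0$ so small that each nonzero vector of $H_k$ correlates better with some atom of $G_k\cap H_k$ than with any pole or earlier atom outside $H_k$.

The dictionary consists of the poles and the sets $G_k$. Order the classes of all the $G_k$ as they were constructed, and let $Q$ be their number. An atom that occurs twice is assigned to its first class. A step in $G_k$ is called vertical if it is $\epsilon_0$-vertical for $p_k$. It is followed by termination or by the choice of $\pm p_k$.

Consider a run of consecutive steps that are not vertical and use no pole. Between two uses of the same class, an earlier class must be used. Otherwise there would be two uses of one class with only later classes between them. Let $g$ be the atom of the first use. The residual is then orthogonal to $g$, and by property 2) it remains so. By property 3) the second use is vertical, which is a contradiction.

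The earliest class in the run thus appears once, and it splits the run into two runs with fewer classes. By induction the length is at most $2^Q-1$. So at most $2^Q$ consecutive steps avoid the poles.

After $\pm p_k$ is used, the residual lies in $H_k$. It stays there until an atom outside $H_k$ is selected. By the choice of ε and property 1), that atom belongs to some $G_l$ with $l>k$. By property 2) with $g=p_k$, its step is vertical. The poles are therefore used in strictly increasing order, and MP terminates within $(J+1)2^Q+J$ steps. □

*Corollary 2:* Suppose that $\nu<1/2$ and that all blocks have rank at most three. One can add finitely many atoms within the spans of the blocks so that MP terminates on every signal in the span of the dictionary if and only if the blocks are mutually orthogonal.

*Proof of Corollary 2.* Adding such atoms does not change ν, so Theorem 1 gives necessity. For orthogonal blocks, MP interleaves independent pursuits in the spaces $V_i$. We enlarge each block by Theorem 3 or by adding perpendiculars. □

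In higher rank we obtain termination for most signals, in the smallest number of steps that a generic signal allows.

*Theorem 4:* Let $B$ be a finite set of unit vectors in $\mathbb R^K$, $K\ge2$, and let $\epsilon>0$. There is a finite dictionary containing $B$ for which $r_K=0$ on a set of unit signals of measure at least $1-\epsilon$.

*Proof of Theorem 4.* For $j=K,\dots,2$ we construct a finite family $\mathcal W_j$ of $j$-dimensional subspaces covering $B$, and a finite symmetric set $N_j$ of unit vectors outside them. The auxiliary dictionary $D_j$ consists of $N_j$ and the unit spheres of these subspaces.

We also construct a compact set $E_j$ of unit signals, of measure at least $1-(K-j)\epsilon/K$. For $f\in E_j$, MP in $D_j$ first subtracts the projection $P_Wf$ on some $W\in\mathcal W_j$, and then selects an orthonormal basis of $W^\perp$ from $N_j$. None of these choices involves a tie, so by compactness they have a uniform margin. We start with $\mathcal W_K=\{\mathbb R^K\}$ and $N_K=\emptyset$.

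Let $j\ge3$. We choose finitely many pairs $(W,p)$, with $W\in\mathcal W_j$ and $p\in W$ a unit vector. The subspaces $W\cap p^\perp$ will form $\mathcal W_{j-1}$, and the vectors $\pm p$ will be added to $N_j$.

First choose one pair with $x\in W\cap p^\perp$ for each $x\in B$, and fix a great circle in each $W$. Discard an arbitrarily small part of $E_j$, so that the direction of $P_Wf$ stays away from these vectors $\pm p$ and from that circle. Then add, for each $W$, pairs whose vectors $p$ form a set at Hausdorff distance at most η from its circle. Generic choices ensure that no new vector $p$ lies in a new subspace.

The circle in $W$ contains a vector orthogonal to $f$. For small η, the first step in $D_{j-1}$ therefore uses some $W\cap p^\perp$ with the old $W$ and $|\langle f,p\rangle|\le\eta$. It leaves the residual $P_{W^\perp}f+\langle f,p\rangle p$. As $D_{j-1}\subset D_j$, the margins keep the next $K-j$ choices unchanged. They leave $\langle f,p\rangle p$, which the following step removes. Ties in the first step and zeros of $\langle f,p\rangle$ occur on a null set. Discarding a small neighbourhood of it gives $E_{j-1}$.

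Finally, replace each circle of $D_2$ by a finite η-dense subset that contains its points of $B$ and is invariant under a quarter turn. The first step now leaves $P_{W^\perp}f$ plus a small multiple of an atom of $W$. For small η the next $K-2$ choices are unchanged, and one more step gives zero. □

## VI. Conclusions and Outlook

In rank three or more, the mesh determines the order of the worst-case rate of MP for all economical, highly redundant, weakly coupled blocks. It does not determine the rate for general blocks. Suitably placed atoms make the pursuit finite for every signal in rank three, and for most signals in any rank. Between blocks, any nonzero spectral coherence below 1/2 forces an infinite pursuit on some signal.

We have not proved Theorem 3 in rank four or more. There the crossings of hyperplanes are no longer isolated directions, and the rings of Lemma 3 do not suffice. Theorem 2 shows that a block of rank $K\ge3$ and small mesh $q$ on which MP always terminates needs more than $c\,q^{1-K-1/(12K^2)}$ atoms, but we do not know the smallest possible size. Finally, Theorem 2 requires $m\nu$ of order at most $q^2$, while Proposition 1 allows order $q$. The rate between these two scales remains open.
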